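# Double Eigenvalue Hemivariational Inequalities: a Short Existence Proof under Weak Continuity or Truncation, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the existence theorem of Panagiotopoulos, Bocea and Rădulescu for a double eigenvalue problem whose energy is not locally Lipschitz. The correction is one added assumption: either the nonlinear monotone operators are weakly continuous, as the original argument tacitly requires, or the function space admits truncations. An explicit example shows that the theorem is false as originally stated. The existence proof rests on Brouwer's theorem, the Banach–Saks theorem and Fatou's lemma.

*Keywords:* Double eigenvalue problem; Hemivariational inequality; Directional growth condition; Monotone operator

## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

Hemivariational inequalities describe equilibria governed by nonconvex, nonsmooth potentials; see [12]. Their double eigenvalue version goes back to Motreanu and Panagiotopoulos [8]. Panagiotopoulos, Bocea and Rădulescu [14] considered it under the directional growth conditions of Naniewicz [9,10], which do not even make the energy finite. Related problems are treated by critical point methods in [7], and for pseudomonotone operators in [11].

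The hypotheses of [14] are the following.

**(H1)** $\Omega\subset\mathbb R^d$ is bounded and open, with smooth boundary, and $1<p<\infty$. The real Hilbert space $V$ is compactly embedded in $L^p(\Omega;\mathbb R^N)$, and $D=V\cap L^\infty(\Omega;\mathbb R^N)$ is dense in $V$.

**(H2)** For $i=1,2$, the form $a_i(u,v)=(A_iu,v)_V$ is bilinear, continuous and coercive. By homogeneity, this gives $a_i(v,v)\ge\gamma\|v\|_V^2$ for some $\gamma>0$. The operators $B_i:V\to V$ are linear, bounded and selfadjoint. The operators $C_i:V\to V$ are monotone and demicontinuous, that is, they map strongly convergent sequences to weakly convergent ones.

**(H3)** The Carathéodory function $j:\Omega\times\mathbb R^N\to\mathbb R$ is Lipschitz on $\{|\xi|\le r\}$ with a constant $\beta(x,r)$, where $\beta(\cdot,r)\in L^1(\Omega)$. For a.e. $x$ and all $\xi$, its Clarke derivative satisfies

$$j^0(x;\xi,-\xi)\le k(x)|\xi|,\tag{1}$$

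$$j^0(x;\xi,\eta-\xi)\le\alpha(x,r)(1+|\xi|^s)\qquad\text{for }|\eta|\le r.\tag{2}$$

Here $1\le s<p$, $0\le k\in L^{p/(p-1)}(\Omega)$ and $0\le\alpha(\cdot,r)\in L^{p/(p-s)}(\Omega)$. Both $\alpha$ and $\beta$ are nondecreasing in $r$.

Recall that $\partial j(x;\xi)$ consists of the vectors $z$ with $z\cdot e\le j^0(x;\xi,e)$ for all $e\in\mathbb R^N$. Put $X=V\times V$, with inner product $(\cdot,\cdot)$, and $\mathcal D=D\times D$. For $u=(u_1,u_2)\in X$ and given $\lambda_1,\lambda_2\in\mathbb R$, write

$$[u]=u_1-u_2,\qquad Tu=\big(A_iu_i+C_i(u_i)-\lambda_iB_iu_i\big)_{i=1,2}.$$

**Definition 1.** A quadruple $(u_1,u_2,\lambda_1,\lambda_2)$ solves the double eigenvalue Problem (P) if there is $\chi\in L^1(\Omega;\mathbb R^N)$ such that

$$(Tu,v)+\int_\Omega\chi\cdot[v]\,dx=0\qquad\text{for all }v\in\mathcal D,\tag{3}$$

$$\chi(x)\in\partial j(x;[u](x))\qquad\text{for a.e. }x\in\Omega.\tag{4}$$

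We call $(\lambda_1,\lambda_2)$ *admissible* if $(Tv,v)/\|v\|\to\infty$ as $\|v\|\to\infty$ in $\mathcal D$. We say that $V$ *admits truncations* if every $w\in V$ is the weak limit in $V$ of a sequence $\theta_lw\in D$, with measurable $\theta_l:\Omega\to[0,1]$.

*Remarks*

1. By (3), $\chi$ defines a continuous functional on $V$. This is how we read the notation $\chi\in L^1\cap V$ of [14]. Membership in $V$ as a function already fails for $j=f(x)\cdot\xi$ with $f\in L^\infty\setminus V$.

2. If $|\lambda_i|\,\|B_i\|<\gamma$ for $i=1,2$, then $T$ is strongly monotone, so the pair is admissible. The pairs used in [14] are also admissible, with condition (12) there read with $|\lambda_i|$ in place of $\lambda_i$.

3. Every space $V\subset L^\infty$ admits truncations. So do $H^1(\Omega;\mathbb R^N)$ and $H^1_0(\Omega;\mathbb R^N)$, with $\theta_l=\min\{1,l/|w|\}$.

Theorem 1 of [14] asserts that (H1)–(H3) alone make (P) solvable. Its proof passes to the limit in $C_i(u_{in})$ along weakly convergent sequences. This uses weak continuity of $C_i$, which demicontinuity does not provide. Part (a) below is the theorem with that assumption made explicit.

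**THEOREM 1.** *Assume (H1)–(H3), and let $(\lambda_1,\lambda_2)$ be admissible.*

*(a) If $C_1,C_2$ are weakly sequentially continuous, then (P) has a solution with these $\lambda_1,\lambda_2$.*

*(b) The same conclusion holds if $T$ is monotone and $V$ admits truncations.*

*(c) If $T$ is monotone, then, with no further assumption, there are $u\in X$ and $\chi\in L^1(\Omega;\mathbb R^N)$ satisfying (4), $\chi\cdot[u]\in L^1(\Omega)$, and*

$$(Tv,v-u)+\int_\Omega\chi\cdot([v]-[u])\,dx\ge0\qquad\text{for all }v\in\mathcal D.$$

*In particular, (P) is solvable for all small $\lambda_1,\lambda_2$ if the $C_i$ are weakly sequentially continuous or if $V$ admits truncations.*

We do not prove the statement of [14] as printed, because it is false.

**THEOREM 2.** *There are data satisfying (H1)–(H3), with $\Omega$ an interval, $N=5$, $A_i=I$, $B_i=0$ and $C_i$ Lipschitz, for which (P) has no solution.*

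Smoothing followed by a Galerkin approximation is due to Rauch [15] in the scalar case and to Naniewicz [9] under directional growth conditions. Our simplification lies in the passage to the limit. The proofs in [9,14] establish weak compactness in $L^1$ by the Dunford–Pettis criterion and then use the finite intersection property. The proof in [14] also needs Egorov's theorem, a multivalued surjectivity theorem and lemmas from [10]. We use none of these. The approximate reactions are bounded at almost every point, so suitable averages of them converge almost everywhere. One application of Fatou's lemma then gives the integrability of $\chi$, the limit equation and an energy inequality.

Convex averaging is a classical device in lower closure theorems [2]. Part (b) ends with Minty's argument [6] and the truncation idea of Brezis and Browder [1], which also appears in Naniewicz's work on these inequalities.

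## 2. THE FINITE DIMENSIONAL PROBLEMS

By Rademacher's theorem, $\nabla j(x,\xi)$ exists for a.e. $\xi$; set it equal to $0$ elsewhere. It is jointly measurable, being obtained from difference quotients. Define

$$h_n=\min\{1,n/|\nabla j|\}\,\nabla j,\qquad g_n(x,\xi)=\text{the mean of }h_n(x,\cdot)\text{ over the ball }B(\xi,1/n).$$

Then $g_n$ is a Carathéodory function and $|g_n|\le n$.

**LEMMA 1.** *For a.e. $x\in\Omega$, all $\xi\in\mathbb R^N$ and all integers $n,r\ge1$:*

*(i) $g_n(x,\xi)\cdot\xi\ge-k(x)(1+|\xi|)-1$;*

*(ii) $g_n(x,\xi)\cdot(\eta-\xi)\le\alpha(x,r+1)\big(1+(1+|\xi|)^s\big)$ whenever $|\eta|\le r$;*

*(iii) if $\xi_n\to\xi$, then $g_n(x,\xi_n)$ is bounded, and $\limsup_n g_n(x,\xi_n)\cdot e\le j^0(x;\xi,e)$ for every $e$.*

*Proof.* At a point $\xi'$ of differentiability we have $\nabla j(x,\xi')\cdot e\le j^0(x;\xi',e)$. Hence (1) and (2) remain true at $\xi'$ with $h_n(x,\xi')\cdot e$ in place of $j^0(x;\xi',e)$. For $|\xi'-\xi|<1/n$, write

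$$\xi=\xi'+(\xi-\xi'),\qquad \eta-\xi=(\eta+\xi'-\xi)-\xi'.$$

Averaging over $\xi'$ gives (i) and (ii). Since $\nabla j(x,\cdot)$ is bounded near $\xi$, it coincides there with $h_n(x,\cdot)$ for large $n$. Thus (iii) follows from the upper semicontinuity of $j^0(x;\cdot,e)$ [4, Proposition 2.1.1]. ∎

The space $X$ is separable, because $V$ is a Hilbert space with a compact injection into $L^p$. Choose finite dimensional subspaces $F_1\subset F_2\subset\dots\subset\mathcal D$ whose union $F$ contains an $X$-dense subset of each set

$$\mathcal D_r=\{v\in\mathcal D:\|[v]\|_\infty\le r\},\qquad r=1,2,\dots$$

**LEMMA 2.** *If $(\lambda_1,\lambda_2)$ is admissible, there are $u_n\in F_n$ such that $(u_n)$ and $(Tu_n)$ are bounded in $X$, and $\chi_n=g_n(\cdot,[u_n])$ satisfies*

$$(Tu_n,v)+\int_\Omega\chi_n\cdot[v]\,dx=0\qquad\text{for all }v\in F_n.\tag{5}$$

*Proof.* Define a continuous map $\Phi_n:F_n\to F_n$ by

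$$(\Phi_nu,v)=(Tu,v)+\int_\Omega g_n(x,[u])\cdot[v]\,dx.$$

Lemma 1(i) gives $(\Phi_nu,u)\ge(Tu,u)-c(1+\|u\|)$, with $c$ independent of $n$. This is positive on a sphere $\|u\|=M$, with $M$ independent of $n$. By Brouwer's theorem, $\Phi_n$ has a zero $u_n$ inside that sphere, and then $(Tu_n,u_n)\le c(1+M)$.

The operator $C=(C_1,C_2)$ differs from $T$ by a bounded linear map, so $(Cu_n,u_n)$ is bounded above. For each $v\in X$, monotonicity gives

$$(Cu_n,v)\le(Cu_n,u_n)+(Cv,v-u_n).$$

By the uniform boundedness principle, $(Cu_n)$ is bounded, and hence so is $(Tu_n)$. ∎

## 3. PROOF OF THEOREM 1

Put $w_n=[u_n]$. By Lemma 2 and the compact embedding, a subsequence satisfies

$$u_n\rightharpoonup u,\quad Tu_n\rightharpoonup\zeta,\quad (Tu_n,u_n)\to E,\quad w_n\to w:=[u]\ \text{ a.e.},\quad |w_n|\le U\in L^p(\Omega).$$

*Step 1: construction of $\chi$.* By Lemma 1(iii), $\rho=1+\sup_n|\chi_n|$ is finite a.e., and $(\chi_n/\rho)$ is bounded in $L^2$. The Banach–Saks theorem says that a bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm. After relabelling, we therefore have

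$$\frac1m\sum_{n=1}^m\chi_n\to\chi\qquad\text{a.e. in }\Omega\tag{6}$$

along some sequence $m\to\infty$. By Lemma 1(iii), $\chi\cdot e\le j^0(x;w,e)$ for a.e. $x$ and all $e$. This is (4).

*Step 2: Fatou's lemma.* Fix $v\in F\cap\mathcal D_r$ and put $f_n=\chi_n\cdot(w_n-[v])$. By Lemma 1(ii) and Hölder's inequality,

$$f_n\ge-\alpha(\cdot,r+1)\big(1+(1+U)^s\big)\in L^1(\Omega).$$

For large $n$, (5) gives $\int_\Omega f_n\,dx=(Tu_n,v-u_n)$, which tends to $(\zeta,v)-E$. Moreover, $|\chi_n\cdot(w_n-w)|\le\rho|w_n-w|\to0$ a.e. So, by (6), the arithmetic means of the $f_n$ tend a.e. to $\chi\cdot(w-[v])$. Fatou's lemma, applied to these means, yields

$$\int_\Omega\chi\cdot(w-[v])\,dx\le(\zeta,v)-E\qquad\text{for all }v\in F.\tag{7}$$

Taking $v=0$ shows that $\chi\cdot w\in L^1$ and

$$E\le-\int_\Omega\chi\cdot w\,dx.\tag{8}$$

By (4) and (2), maximized over $|\eta|\le1$, we have $|\chi|\le\chi\cdot w+\alpha(\cdot,1)(1+|w|^s)$. Hence $\chi\in L^1$.

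Now (7) says that the linear functional $v\mapsto(\zeta,v)+\int_\Omega\chi\cdot[v]\,dx$ is bounded below on the vector space $F$. It therefore vanishes there. Since $F\cap\mathcal D_r$ is dense in $\mathcal D_r$, dominated convergence gives

$$(\zeta,v)+\int_\Omega\chi\cdot[v]\,dx=0\qquad\text{for all }v\in\mathcal D.\tag{9}$$

*Step 3: conclusion.* In case (a), $T$ is weakly sequentially continuous. Thus $\zeta=Tu$, and (9) is (3).

If $T$ is monotone, passing to the limit in $(Tv-Tu_n,v-u_n)\ge0$ gives

$$(Tv,v-u)\ge(\zeta,v)-E\qquad\text{for all }v\in X.\tag{10}$$

Together with (8) and (9), this proves (c).

In case (b), test (9) with $v=(\theta_lw,0)$. The integrands are dominated by $|\chi\cdot w|$, and $\theta_lw\to w$ a.e. along a subsequence. Hence $(\zeta_1,w)_V=-\int_\Omega\chi\cdot w\,dx$. Testing (9) with $v_1=v_2$ gives $\zeta_2=-\zeta_1$. By (8), therefore, $E\le(\zeta_1,w)_V=(\zeta,u)$, and (10) becomes

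$$(Tv-\zeta,v-u)\ge0\qquad\text{for all }v\in X.$$

Take $v=u+te$ with $e\in X$, divide by $t$, and let $t\downarrow0$. Demicontinuity gives $Tu=\zeta$, so again (9) is (3). The last assertion of the theorem follows from Remark 2. ∎

## 4. PROOF OF THEOREM 2

This section is independent of the previous two. We arrange for (P) to reduce to a recursion that amplifies every positive input, and we switch the input on exactly when the output is small. This feedback is modelled on Kakutani's map without fixed points [5]. The rapidly winding map below is suggested by Nash's twist [13], and the one-way chain by dyadic models of turbulence [3].

*The space.* Let $n_m=8^m$ for $m\ge1$. Let $V$ be the real Hilbert space of sequences $v=(y_m,z_m,w_m)_{m\ge1}$ in $\mathbb R\times\mathbb R\times\mathbb C$ with

$$\|v\|_V^2=\sum_m\big(y_m^2/n_m+z_m^2+|w_m|^2\big)<\infty.$$

Put $\pi_mv=(y_m,y_{m+1},z_m,w_m)\in\mathbb R^5$. Let $\Omega$ be an interval divided into consecutive intervals $I_m$ of length $n_m^{-6}$. Identify $v$ with the function equal to $n_m^2\pi_mv$ on $I_m$. Since

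$$\int_{I_m}|v|^2dx=n_m^{-2}|\pi_mv|^2\le 8n_m^{-1}\|v\|_V^2,$$

this injection into $L^2(\Omega;\mathbb R^5)$ is a norm limit of finite rank maps, and so is compact. Finitely supported sequences are bounded functions and are dense in $V$. Thus (H1) holds with $p=2$.

*The potential.* For $a+\mathrm ib=re^{\mathrm i\vartheta}$ and $\tau\in\mathbb R$, set

$$W_m(a,b)=\sqrt{5/n_m}\;re^{\mathrm in_m\vartheta},\qquad \varphi(\tau)=\tfrac12\max\{0,\min\{\tau,1-\tau\}\}.$$

The map $W_m$ is smooth off the origin, positively homogeneous of degree one, and Lipschitz with constant $\sqrt{5n_m}$. For $\xi=(a,b,z,w)\in\mathbb R^5$, define

$$H_m(\xi)=\tfrac12|w-W_m(a,b)|^2+\tfrac12(a-b)^2+\int_0^{a-z}\varphi(\tau)\,d\tau.$$

Where $(a,b)\ne0$, the function $H_m$ is $C^1$ and $|\nabla H_m(\xi)|\le c\sqrt{n_m}\,|\xi|$, with an absolute constant $c$. There, Euler's identity gives

$$\nabla H_m(\xi)\cdot\xi=|w-W_m|^2+(a-b)^2+(a-z)\varphi(a-z)\ge0.$$

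A generalized gradient is the convex hull of the limits of gradients taken outside any given null set [4, Theorem 2.5.1]. Both inequalities therefore hold for all elements of $\partial H_m(\xi)$, at every $\xi$.

Set $j(x,\xi)=n_m^6H_m(\xi/n_m^2)$ and $\kappa(x)=c\,n_m^{5/2}$ for $x\in I_m$. Then $\int_\Omega\kappa^2dx=c^2\sum n_m^{-1}<\infty$. Every $\sigma\in\partial j(x;\xi)$ satisfies $\sigma\cdot\xi\ge0$ and $|\sigma|\le\kappa(x)|\xi|$. Hence (H3) holds with $k=0$, $s=1$ and $\alpha(x,r)=\beta(x,r)=r\kappa(x)$.

*The operators.* Put $\delta_1=4/n_1$ and $\delta_m=4/n_m+3/n_{m-1}$ for $m\ge2$. Then $0<\delta_m\le\frac12$ and $\sum n_m\delta_m^2<\infty$. Let

$$t(z)=\tfrac12\max\{0,\tfrac15-\|z\|_{\ell^2}\},$$

and define a Lipschitz map $S:V\to V$ by

$$(Sv,v')_V=\sum_m\Big\{\Big(\frac{y_m}{n_m}-\delta_m\Big)y_m'+z_mz_m'+\operatorname{Re}\big((1-\mathrm i)w_m\overline{w_m'}\big)\Big\}+\big(y_1-2+2t(z)\big)y_1'.$$

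Writing $\Delta$ for the difference of the values at two points, we have

$$(\Delta Sv,\Delta v)_V\ge\|\Delta v\|_V^2+|\Delta y_1|^2-|\Delta y_1|\,\|\Delta z\|_{\ell^2}\ge\tfrac34\|\Delta v\|_V^2.$$

Consequently $C_1(v)=S(2v)-v$ and $C_2(v)=-S(-2v)-v$ are monotone and Lipschitz. With $A_i=I$ and $B_i=0$, (H2) holds.

*Reduction to a recursion.* Suppose that (3) and (4) hold. Testing with $v_1=v_2$ gives $S(2u_1)=S(-2u_2)$, so $u_2=-u_1$. Write $v=[u]=2u_1=(y_m,z_m,w_m)_m$.

Let $\sigma_m$ be the mean of $n_m^{-4}\chi$ over $I_m$. By (4) and convexity, $\sigma_m\in\partial H_m(\pi_mv)$. By (3),

$$(Sv,v')_V+\sum_m\sigma_m\cdot\pi_mv'=0\qquad\text{for all finitely supported }v'.\tag{11}$$

Write $(a,b)=(y_m,y_{m+1})$. The $w$-component of $\sigma_m$ is $w_m-W_m$, so (11) gives $(2-\mathrm i)w_m=W_m$. Equivalently, $w_m-W_m=-\frac{3-\mathrm i}5W_m$. If $(a,b)\ne0$, then

$$\overline{W_m}\,\nabla W_m=\frac5{n_m}(a,b)+5\mathrm i\,(-b,a).$$

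The gradient of $\frac12|w-W_m|^2$ in $(a,b)$, at $w=w_m$, is therefore

$$\operatorname{Re}\Big(\frac{3+\mathrm i}5\,\overline{W_m}\,\nabla W_m\Big)=\frac3{n_m}(a,b)+(b,-a).$$

If $(a,b)=0$, then $w_m=0$ and the generalized gradient of this term is $\{0\}$, so the formula remains valid. The first three components of $\sigma_m$ are thus

$$\Big(1+\frac3{n_m}\Big)y_m+\varphi(y_m-z_m),\qquad \Big(1+\frac3{n_m}\Big)y_{m+1}-2y_m,\qquad-\varphi(y_m-z_m).$$

With $y_0:=1-t(z)$, the remaining equations in (11) read

$$z_m=\varphi(y_m-z_m),\qquad \delta_m(y_m-1)+2(y_m-y_{m-1})+z_m=0\qquad(m\ge1).$$

Put $e_m=1-y_m$. Since $\varphi(1-\tau)=\varphi(\tau)$, we obtain

$$e_0=t(z),\qquad(2+\delta_m)e_m=2e_{m-1}+z_m,\qquad z_m=\varphi(e_m+z_m).\tag{12}$$

In particular, $z_m\ge0$ and $0\le e_m\le e_{m-1}+z_m/2$.

*The contradiction.* Suppose first that $t(z)=0$. If $e_{m-1}=0$, then

$$z_m\le\tfrac12(e_m+z_m)\le\tfrac34z_m,$$

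so $z_m=e_m=0$. By induction $z=0$. But then $t(z)=\frac1{10}$, a contradiction.

Suppose next that $t(z)>0$. Then $e_0<\frac15$, and $z_m<\frac15$ for all $m$. If $e_{m-1}<\frac15$, then

$$e_m+z_m\le e_{m-1}+\tfrac32z_m<\tfrac12.$$

Since $\varphi(\tau)=\tau/2$ on $[0,\frac12]$, (12) gives $e_m=z_m<\frac15$ and $(1+\delta_m)e_m=2e_{m-1}$. In particular $e_m\ge e_{m-1}$. By induction $z_m\ge t(z)>0$ for all $m$, which contradicts $z\in\ell^2$. ∎

## 5. APPLICATION: TWO BONDED BEAMS

The correction does not affect the mechanical model of [14, Section 4]. There $V=H^2(0,l)\cap H_0^1(0,l)$, $C_i=0$, and

$$a_i(u,v)=\int_0^lu''v''\,dx,\qquad(B_iu,v)_V=\int_0^lu'v'\,dx.$$

The potential $j$ describes an adhesive acting on a subinterval of $(0,l)$. Since $\int_0^l|v'|^2dx\le(l/\pi)^2\int_0^l|v''|^2dx$ on $V$, every pair with $\lambda_1,\lambda_2<\pi^2/l^2$ is admissible. If $j$ satisfies (H3), Theorem 1(a) gives an equilibrium for all such loads. As in [14], this equilibrium is not asserted to be nonzero.
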